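# Anytime Training at No Asymptotic Cost: Two Running Averages Recover the Tuned Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retuning a learning rate schedule for every training budget produces an envelope of losses. Recent language model experiments suggest that one run with weight averaging can follow this envelope, but existing theory compares only convergence exponents. We prove that in infinite dimensional Gaussian linear regression the envelope can be followed with leading constant one. A single one-pass algorithm, given neither the horizon nor any information about the problem, has excess risk at most $1+o(1)$ times the envelope, plus $\mathrm{polylog}(N)/N$, after $N$ samples. The guarantee holds instance by instance under weak summability conditions. The envelope ranges over schedules, batch sizes, momentum, weight decay, averaging and soups of arbitrarily many runs. The algorithm runs SGD with step size $1/\sqrt t$, stores the average weight and the average gradient, and spends a vanishing fraction of its budget converting them into a model. On every power-law problem it eventually matches the best tuned last iterate with less than 70% of the samples. We also show that no fixed schedule with averaging and short cooldowns can adapt in this way, even at the level of rates.

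## 1 Introduction

Cosine decay (Loshchilov and Hutter, 2017) and warmup-stable-decay (WSD; Hu et al., 2024) both commit to a stopping time. Meterez et al. (2026) proposed a test for methods that make no such commitment: tune a separate cosine run for each budget, and ask one horizon-free run to keep up with the resulting *envelope*. In their experiments, constant and $1/\sqrt t$ step sizes with weight averaging come close to passing it.

Their theorem addresses a weaker question. For regression with capacity exponent $a$ and source exponent $b$, where $a<b\le 2a$, it shows that averaged SGD with step size proportional to $t^{-(1-a/b)}$ attains the minimax rate up to constants and logarithms. They leave open the removal of the logarithms and the choice of hyperparameters for a run of unknown length.

A statement about rates cannot settle the envelope test. Restarting a tuned run at every power of two already matches any envelope up to a constant factor in the budget. What matters is therefore the leading constant. Must a run pay a fixed fraction of its data for not knowing when it will stop, and for not having been tuned? In the same regression model, we show that it need not.

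The starting point is that a run contains more information than its averaged weights. Let $\bar w$ be the uniform average of its iterates and $\bar g$ the uniform average of its stochastic gradients. For a quadratic with Hessian $H$ and minimizer $w^\star$,

$$\bar g=H(\bar w-w^\star)-\bar\xi ,$$

where $\bar\xi$ is the average gradient noise. Every sample has the same weight in $\bar\xi$, whatever learning rates were used. A tuned schedule applies a spectral filter to its data, and at best it also weights all samples equally. We show that all the relevant filters can be applied to $(\bar w,\bar g)$ afterwards, and a good one selected, in $o(N)$ streaming steps. We call this computation the *readout*.

**Contributions.** Theorem 1 shows that the $1/\sqrt t$ run with periodic readouts follows the envelope with leading constant one. Theorem 2 allows any optimizer as the base run. The leading constant is then its mean training loss divided by the irreducible loss. Corollary 1 covers power laws with all $a,b>1$. For $b\ge a$ it removes the logarithms and attains the best constant available to any rotation-equivariant estimator that is linear in the labels. For all $a,b$ it gives a strict saving over every last-iterate schedule. Our method goes outside the class of schedules with averaging, and Theorem 3 shows that adaptation requires this.

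## 2 Related Work

**Finite dimensional SGD analysis.** Averaged SGD is asymptotically efficient in fixed dimension (Polyak and Juditsky, 1992), and streaming SVRG competes with empirical risk minimization with constant one (Frostig et al., 2015). No regularization needs to be tuned in that limit. The identity displayed above underlies the analysis of averaging and also implicit gradient transport (Arnold et al., 2019).

**Nonparametric least squares.** Rates for averaged SGD were obtained by Dieuleveut and Bach (2016), Mücke et al. (2019) and Zhang et al. (2024). Zou et al. (2023) and Wu et al. (2022) give instance-wise bounds up to constants. Li et al. (2026) and Bordelon and Mori (2026) optimize the schedule for a known horizon. The closest instance-wise comparison is by Wu et al. (2025). They show that tuned full-batch gradient descent is within a constant factor of step-decay SGD when the spectrum decays quickly and continuously.

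| Method | Horizon-free | Tuning-free | Guarantee | Reference |
|---|---|---|---|---|
| Power decay, last iterate | no | no | rate under source and capacity conditions | Li et al. (2026) |
| Multi-pass gradient descent | no | no | constant multiple of step-decay SGD | Wu et al. (2025) |
| $1/t^\gamma$ with averaging | yes | no | rate up to logarithms, $a<b\le2a$ | Meterez et al. (2026) |
| $1/\sqrt t$ with readouts | yes | yes | $1+o(1)$ times the envelope, instance-wise | **this work** |

*Table 1: Guarantees in infinite dimensional regression.*

**Learning rate scheduling and anytime training.** Horizon-free methods include Schedule-Free (Defazio et al., 2024), WSqD (Ma and Chen, 2026) and PACE (Au and Block, 2026). Orabona (2014) obtains parameter-free rates for kernel learning. Neu and Rosasco (2018) and Wu et al. (2020) adjust regularization after training by reweighting iterates. These works do not give a sharp comparison with the tuned envelope.

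**Tools used here.** The readout combines known ingredients. Its inner step is that of SVRG (Johnson and Zhang, 2013), anchored at the two averages. Building spectral cutoffs from polynomials of a regression solver follows Frostig et al. (2016) and Allen-Zhu and Li (2017). The final step is linear aggregation (Nemirovski, 2000). Sharp oracle inequalities over filters are classical when the operator is known and computation is free (Kneip, 1994; Cavalier and Tsybakov, 2002). Here $H$ is unknown, no sample is stored, and all filtering and selection must cost $o(N)$ steps.

## 3 Theoretical Analysis

**Setup and notation.** The samples are i.i.d., with $x_t\sim\mathcal N(0,H)$ and $y_t=x_t^\top w^\star+\epsilon_t$ for independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$. The dimension may be infinite. The analysis uses the eigenbasis of $H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Write

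$$\mathcal R(w)=\tfrac12\mathbb E(x^\top w-y)^2,\qquad \Delta(w)=\|w-w^\star\|_H^2=2\mathcal R(w)-\sigma^2,\qquad \theta_k^2=\lambda_k(w_k^\star)^2 .$$

**Assumption 1.** For some $\delta\in(0,1/2]$ and $A\ge1$,

$$\sum_k\lambda_k^{1-\delta}\le A,\qquad \sum_k\lambda_k^{-\delta}\theta_k^2\le A,\qquad A^{-1}\le\sigma^2\le A .$$

The algorithm is not given $\delta$ or $A$. The conditions on the spectrum and target are one-sided. They allow gaps, multiplicities and targets of infinite Euclidean norm. We write $C$ for constants that depend only on $(\delta,A)$ and may change from line to line.

**The envelope.** A *tuned run* with budget $N$ processes disjoint minibatches of the $N$ samples, with any sizes and in any order. With minibatch gradients $g_t$ and $w_0=\mu_0=0$, it iterates

$$\mu_t=\beta\mu_{t-1}+(1-\beta)g_t,\qquad w_t=(1-\omega_t)(w_{t-1}-\eta_t\mu_t).$$

We allow any step sizes $\eta_t\in[0,\ln N]$, momentum $\beta\in[0,1-1/\ln N]$ and weight decay $\omega_t\in[0,1]$. If $\beta>0$, we require $\omega_t\le(\ln N)^{-2}$.

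A *tuned estimator* is a convex combination of iterates from any finite number of tuned runs on the same $N$ samples. All these choices are deterministic, and they may depend on $(N,H,w^\star,\sigma)$. The envelope is

$$\mathcal E(N)=\inf\{\mathbb E\Delta(w): w\text{ is a tuned estimator with budget }N\}.$$

It lies below the cosine and WSD envelopes, with or without averaging.

**The readout.** A *base run* is any sequence $w_0,w_1,\dots$ in which $w_{t-1}$ is a function of the first $t-1$ samples. After $n$ steps, set

$$\bar w=\frac1n\sum_{t=1}^n w_{t-1},\qquad \bar g=\frac1n\sum_{t=1}^n x_t(x_t^\top w_{t-1}-y_t).$$

Let $L=\lceil\log_2n\rceil$, $K=L^{13}$ and $m=\lfloor n/L^{16}\rfloor$. The routine $\mathrm{Block}_\eta(u)$ starts at $v_0=u$, takes the label-free steps

$$v_i=v_{i-1}-\eta\big(x_ix_i^\top(v_{i-1}-\bar w)+\bar g\big)$$

on fresh inputs, and returns $\frac1m\sum_{i=0}^{m-1}v_i$. This is averaged SGD on a loss that distills from $\bar w$, tilted by $\bar g$. The readout has two stages.

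1. For each $\eta\in\{2^{-i}/L:0\le i<L\}$, compute $K$ candidates:
$$u_0=\mathrm{Block}_\eta(0),\qquad u_1=\mathrm{Block}_\eta(u_0),\qquad u_{j+1}=2\,\mathrm{Block}_\eta(u_j)-u_{j-1}\quad(1\le j\le K-2).$$
2. Return the least squares fit over the span of all $L^{14}$ candidates, using $m'=\lfloor n/L^{30}\rfloor$ fresh labeled samples.

A readout uses at most $2n/L^2$ samples and $O(n/L^2)$ inner products, vector updates and scalar operations. It stores polylogarithmically many vectors.

**The anytime algorithm.** Run SGD from $0$ with batch size one and $\eta_t=1/\sqrt t$. Pause for a readout after base steps $n_1<n_2<\cdots$, where $n_1$ is a sufficiently large absolute constant and $n_{i+1}=n_i+\lceil n_i/\log_2n_i\rceil$. Readouts do not alter the base run. Let $\hat w_N$ be the last completed readout once $N$ samples have been consumed, **counting those used by readouts**. Before the first readout, output $0$.

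### 3.1 Main results

All proofs are in Appendix A.

**Theorem 1.** *Under Assumption 1, for every $N\ge C$,*

$$\mathbb E\Delta(\hat w_N)\le\Big(1+\frac C{\log N}\Big)\mathcal E(N)+\frac{(\log N)^C}{N}.$$

*All readouts up to time $N$ together use $O(N/\log N)$ samples and operations.*

Some additive term is unavoidable, since $\mathcal E(N)=0$ when $w^\star=0$. It is negligible whenever the envelope decays polynomially more slowly than $1/N$.

The schedule $1/\sqrt t$ plays only a small part. For a general base run, define

$$\kappa_n=\frac{\frac1n\sum_{t=1}^n\mathbb E\mathcal R(w_{t-1})}{\mathcal R(w^\star)} .$$

**Theorem 2.** *Suppose Assumption 1 holds and the base run satisfies $\kappa_n\le A$ and $\mathbb E\Delta(\bar w)\le An^{-\delta/2}$. For $n\ge C$ and $n\le N\le2n$, the readout $\hat w$ after $n$ steps satisfies*

$$\mathbb E\Delta(\hat w)\le\Big(1+\frac C{\log n}\Big)\frac{N\kappa_n}{n}\,\mathcal E(N)+\frac{(\log n)^C}{n}.$$

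Since $\delta$ can be arbitrarily small, the averaged weights need only converge at some polynomial rate. Subject to these two conditions, the base run may use Adam, a batch ramp-up or a constant learning rate. A run whose mean training loss is 5% above the irreducible loss is converted into a model asymptotically within 5% of the optimally tuned *excess* loss.

We next specialize to power laws. Let $\mathcal E_{\rm last}(N)$ be the smallest value of $\mathbb E\Delta(w_N)$ over plain SGD with batch size one and arbitrary steps $\eta_1,\dots,\eta_N\in[0,1]$.

**Corollary 1.** *Let $\lambda_k=k^{-a}$ and $\theta_k^2=k^{-b}$ with $a,b>1$. The same algorithm has the following properties.*

1. *If $b\ge a$, then*
$$\mathbb E\Delta(\hat w_N)\le(1+o(1))\,\frac{\pi/b}{\sin(\pi/b)}\Big(\frac{\sigma^2}N\Big)^{1-1/b}.$$
*No rotation-equivariant estimator that is linear in the labels has a smaller constant.*
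2. *If $b<a$, then $\mathbb E\Delta(\hat w_N)/\mathcal E(N)\to0$.*
3. *Let $c_a=(2^{1-1/a}-1)/(a-1)$, which is less than $\ln2$. For every $c>c_a$ and all large $N$,*
$$\mathbb E\Delta(\hat w_{\lceil cN\rceil})\le\mathcal E_{\rm last}(N).$$

The class in part 1 contains optimally tuned ridge regression, principal component regression and multi-epoch SGD. Part 3 places the horizon-free run strictly below the cosine envelope. For $a=2$ it needs only 42% of the samples of the best last-iterate schedule.

**WSD and ordinary averaging.** A readout resembles a short WSD decay branch, but an ordinary branch cannot replace it. Fix a sequence $\eta_t\in[0,1]$ and run plain SGD with batch size one. At each horizon $N$, let an oracle that knows the problem do the following. It picks a convex combination of $w_0,\dots,w_N$, continues from there for $o(N)$ SGD steps on fresh samples with any step sizes in $[0,1]$, and returns any convex combination of all iterates. Its choices are deterministic.

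**Theorem 3.** *Consider the power-law problem with $1<a<b$. If this output has $\mathbb E\Delta=O(N^{-(1-1/b)})$, then $\sum_{t\le N}\eta_t=\Theta(N^{a/b})$. Hence a fixed schedule attains the tuned rate for at most one value of $b/a>1$.*

In particular, averaging and short cooldowns of the $1/\sqrt t$ run miss the tuned rate for every $b>a$ with $b\ne2a$. Readouts of that same run attain the constant of Corollary 1 for every $b\ge a$.

## 4 Discussion and Limitations

### 4.1 Limitations

**Theoretical limitations.** The powers of $\log n$ were chosen to keep the proof short. They are far too large for the bound to be informative at practical budgets. The results determine the leading asymptotic term.

**Scope.** We treat well-specified Gaussian regression, compare expected risks, and report no experiments. The identity relating the two averages is exact only for quadratic losses. Preconditioned methods such as Adam may serve as the base run, but they are not among the competitors defining $\mathcal E$.

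### 4.2 Conclusion

In this model, knowing the horizon and tuning the schedule give no advantage to leading order. The decision that a schedule normally makes in advance, namely how far down the spectrum to fit, can be postponed until a model is requested. To keep that decision open, it suffices to average the gradients along with the weights.

## A Proofs of Section 3

**Setup.** We take $n$ and $N$ larger than a constant depending on $(\delta,A)$. Assumption 1 bounds $\lambda_1$, $\operatorname{Tr}H$ and $\|w^\star\|_H^2$ by $A^2$. For $\tau>0$ it also gives

$$D(\tau):=\sum_k\min(1,\tau\lambda_k)^2\le A\tau^{1-\delta},\qquad \sum_k\theta_k^2\min\Big(1,\frac1{\tau\lambda_k}\Big)\le A\tau^{-\delta}.\tag{1}$$

For centered jointly Gaussian $U,V$ we use $\operatorname{Var}(UV)=\mathbb EU^2\,\mathbb EV^2+(\mathbb EUV)^2$.

**Helper lemmas.** Lemmas 1 and 2 concern the base run. Lemmas 3 and 4 concern the competitors.

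**Lemma 1.** *Define $z=\bar w-H^{-1}\bar g$ coordinatewise. Then $\lambda_k\mathbb E(z_k-w_k^\star)^2\le2\kappa_n\sigma^2/n$. For every deterministic $f$ with $|f|\le2$,*

$$\mathbb E\Delta(f(H)z)\le\sum_k(1-f(\lambda_k))^2\theta_k^2+\frac{\kappa_n\sigma^2}n\Big(\sum_kf(\lambda_k)^2+4\Big).$$

*Proof.* The vectors $\xi_t=H(w_{t-1}-w^\star)-x_t(x_t^\top w_{t-1}-y_t)$ are martingale differences, and $z-w^\star=H^{-1}\frac1n\sum_t\xi_t$. Given the past,

$$\mathbb E[\xi_{t,k}^2\mid\text{past}]=\lambda_k\big(\sigma^2+\Delta(w_{t-1})\big)+\lambda_k^2(w_{t-1,k}-w_k^\star)^2 .$$

Thus $\mathbb Ez_k=w_k^\star$ and $\lambda_k\operatorname{Var}z_k=(\kappa_n\sigma^2+\chi_k)/n$, where $\chi_k\ge0$ and $\sum_k\chi_k=(\kappa_n-1)\sigma^2$. Both claims follow. ∎

The sequence $z$ is never computed, and it need not have finite norm.

**Lemma 2.** *SGD with $\eta_t=t^{-1/2}$ satisfies $\kappa_n\le1+Cn^{-\delta/2}$ and $\mathbb E\Delta(\bar w)\le Cn^{-\delta/2}$.*

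*Proof.* Let $u$ be the restriction of $w^\star$ to the coordinates with $\lambda_k\ge n^{-1/2}$. Then $\Delta(u)\le An^{-\delta/2}$ and $\|u\|^2\le An^{(1-\delta)/2}$. Put $\Delta_t=\mathbb E\Delta(w_{t-1})$. Convexity and the Gaussian moment formula give

$$\mathbb E\|w_t-u\|^2\le\mathbb E\|w_{t-1}-u\|^2-\eta_t(\Delta_t-\Delta(u))+3\eta_t^2\operatorname{Tr}(H)(\sigma^2+\Delta_t).$$

For $t>t_0:=\lceil36\operatorname{Tr}(H)^2\rceil$ we have $3\eta_t\operatorname{Tr}H\le1/2$. Each of the first $t_0$ steps multiplies $1+\mathbb E\|w_t\|^2$ by at most $C$, so these iterates have bounded second moment and risk. Summing over the remaining steps,

$$\tfrac12\sum_{t_0<t\le n}\eta_t\Delta_t\le C+2\|u\|^2+2\sqrt n\,\Delta(u)+C\log n\le Cn^{(1-\delta)/2}.$$

Since $\eta_t\ge n^{-1/2}$, we obtain $\frac1n\sum_t\Delta_t\le Cn^{-\delta/2}$. This bounds $\kappa_n$, and Jensen's inequality bounds $\mathbb E\Delta(\bar w)$. ∎

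**Lemma 3.** *Let $w=\sum_{t=1}^Ny_t\psi_t$ have finite risk, where the vectors $\psi_t$ depend only on the inputs. Suppose that negating coordinate $k$ of all inputs negates $\psi_{t,k}$. Put $\varphi_{t,k}=\mathbb E[\psi_{t,k}x_{t,k}]$ and $f_k=\sum_t\varphi_{t,k}$. Then $\mathbb Ew_k=f_kw_k^\star$, and*

$$\mathbb E\Delta(w)\ge\sum_k(1-f_k)^2\theta_k^2+\sigma^2\sum_{t,k}\varphi_{t,k}^2\ge\sum_k\Big((1-f_k)^2\theta_k^2+\frac{\sigma^2}Nf_k^2\Big).$$

*Proof.* Independence of the label noise gives

$$\mathbb E(w_k-w_k^\star)^2\ge(\mathbb Ew_k-w_k^\star)^2+\sigma^2\sum_t\mathbb E\psi_{t,k}^2 .$$

By the sign symmetry, $\psi_{t,k}\sum_{j\ne k}x_{t,j}w_j^\star$ has mean zero. Hence $\mathbb Ew_k=f_kw_k^\star$. Cauchy–Schwarz gives $\varphi_{t,k}^2\le\lambda_k\mathbb E\psi_{t,k}^2$ and $f_k^2\le N\sum_t\varphi_{t,k}^2$. Multiply by $\lambda_k$ and sum over $k$. ∎

Lemma 3 applies to all rotation-equivariant estimators that are linear in the labels, including tuned estimators. Within a tuned run each minibatch is fresh, so the mean iterate follows the recursion with exact gradients. For a tuned estimator, therefore, $f_k=f(\lambda_k)$ for a polynomial $f$. We call it the estimator's *filter*.

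**Lemma 4.** *Let $\Lambda=\ln N$, and let $f$ be the filter of a tuned estimator. There is a concave nondecreasing $h:[0,\infty)\to[0,1]$ with $h(\lambda)\le N\Lambda\lambda$ such that*

$$h(\lambda)\le f(\lambda)\le h\big((1+C/\Lambda)\lambda\big)\qquad\text{for }0\le\lambda\le\Lambda^{-3}.$$

*Proof.* The claim is preserved by convex combinations, so consider a single run. Let $r_t$ be one minus the filter of its iterate $w_t$. Then $r_0=1$ and

$$r_t=(1-\omega_t)\Big(r_{t-1}-\eta_t\lambda(1-\beta)\sum_{j=0}^{t-1}\beta^jr_{t-1-j}\Big)+\omega_t .$$

Set $\omega_0=1$. By superposition, $r_t=\sum_{s\le t}\omega_sG_{s,t}$. Here $G_{s,t}$ is zero for $t<s$, equals one at $t=s$, and obeys the homogeneous recursion afterwards. We claim that for $t>s$,

$$G_{s,t}=(1-\omega_t)\big(1-c_{s,t}\,\eta_t(1-\beta^{t-s})\lambda\big)G_{s,t-1},\qquad 1\le c_{s,t}\le\frac1{1-4/\Lambda}\le2,\tag{2}$$

where $c_{s,t}$ may depend on $\lambda$.

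For $\beta=0$ this holds with $c_{s,t}=1$. For $\beta>0$ we use induction on $t$. By (2), all earlier ratios $G_{s,i}/G_{s,i-1}$ lie in $[1-3\Lambda^{-2},1]\subset[1/q,1]$, where $q=1+4\Lambda^{-2}$. The recursion gives (2) with $c_{s,t}$ equal to the average of $G_{s,t-1-j}/G_{s,t-1}\in[1,q^j]$ over $0\le j<t-s$, with weights proportional to $\beta^j$. Extending the average of the increasing sequence $q^j$ to all $j\ge0$ only increases it. Hence

$$1\le c_{s,t}\le\frac{1-\beta}{1-\beta q}\le\frac1{1-4/\Lambda},$$

which proves (2).

Let $p_s=\omega_s\prod_{s<i\le t}(1-\omega_i)$, so that $\sum_{s\le t}p_s=1$. Let $S_s=\sum_{s<i\le t}\eta_i(1-\beta^{i-s})\le N\Lambda$. Applying $e^{-x/(1-x)}\le1-x\le e^{-x}$ in (2) proves the lemma with $h(\lambda)=1-\sum_sp_se^{-S_s\lambda}$. ∎

### A.1 Analysis of the readout

Throughout this subsection, assume the hypotheses of Theorem 2. Every step size $\eta$ in the readout grid satisfies $\eta\operatorname{Tr}H\le1/4$. Associate with it

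$$\tau=\eta m\le n,\qquad \rho(\lambda)=\frac1m\sum_{i=0}^{m-1}(1-\eta\lambda)^i .$$

On $[0,L]$, which contains the spectrum, $\rho$ is decreasing and satisfies

$$0\le\rho(\lambda)\le\min\big(1,1/(\tau\lambda)\big),\qquad 1-\rho(\lambda)\le\tau\lambda/2.\tag{3}$$

**Lemma 5.** *Let $u$ be determined before a block starts, with $\mathbb E\Delta(u)<\infty$. Then $\mathrm{Block}_\eta(u)=z+\rho(H)(u-z)+e$, where $e$ has mean zero given the past and*

$$\mathbb E\|e\|_H^2\le\frac{12D(\tau)}m\Big(\mathbb E\Delta(\bar w)+\mathbb E\|\rho(H)^{1/2}(u-w^\star)\|_H^2+\frac{2\kappa_n\sigma^2D(\tau)}n\Big).$$

*Proof.* The update can be written as

$$v_i-z=(I-\eta H)(v_{i-1}-z)+\eta\zeta_i,\qquad \zeta_i=(H-x_ix_i^\top)(v_{i-1}-\bar w).$$

The $\zeta_i$ are martingale differences with $\mathbb E\zeta_{i,k}^2\le2\lambda_k\mathbb E\|v_{i-1}-\bar w\|_H^2$. Put $\Phi=\frac1m\sum_{i<m}\mathbb E\|v_i-\bar w\|_H^2$, which is finite. The coefficient of $\zeta_{i,k}$ in $e_k$ is

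$$\frac{1-(1-\eta\lambda_k)^{m-i}}{m\lambda_k}\le\frac{\min(1,\tau\lambda_k)}{m\lambda_k}.$$

Therefore $\mathbb E\|e\|_H^2\le2D(\tau)\Phi/m$.

Let $v_i^\circ=z+(I-\eta H)^i(u-z)$. Orthogonality of the noise terms and $\sum_{i\ge0}(1-\eta\lambda)^{2i}\le1/(\eta\lambda)$ give

$$\Phi\le\frac1m\sum_{i<m}\mathbb E\|v_i^\circ-\bar w\|_H^2+2\eta\operatorname{Tr}(H)\,\Phi .$$

The last term is at most $\Phi/2$. Finally,

$$v_i^\circ-\bar w=(w^\star-\bar w)+(I-\eta H)^i(u-w^\star)+\big(I-(I-\eta H)^i\big)(z-w^\star).$$

Averaged over $i$, the mean squared $H$-norms of these three terms are bounded by the three terms in the statement. The third bound uses Lemma 1. So $\Phi$ is at most six times their sum. ∎

The bracket in Lemma 5 contains only excess losses, because the steps use no labels. This is why $m\ll n$ samples suffice.

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Set $\phi_j=1-\rho\,T_j(\rho)$.

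**Lemma 6.** *If $\tau\ge1$, the corresponding candidates satisfy*

$$\Psi:=\max_{j<K}\mathbb E\|u_j-\phi_j(H)z\|_H^2\le CK^3\,\frac{D(\tau)}m\,\tau^{-\delta/2}.$$

*Proof.* Let $e_j$ be the error of the block used to form $u_j$. Solving the Chebyshev recurrence gives, with $\rho=\rho(H)$ and $U_{-1}=0$,

$$u_j-\phi_j(H)z=T_j(\rho)e_0+U_{j-1}(\rho)e_1+2\sum_{i=2}^jU_{j-i}(\rho)e_i .$$

The $e_i$ are martingale differences. On $[-1,1]$ we have $|T_j|\le1$ and $|U_j|\le j+1$. Hence $\Psi\le4K^3\max_i\mathbb E\|e_i\|_H^2<\infty$.

We have $|1-\phi_j|\le\rho$. The inequality $1-T_j(x)\le j^2(1-x)$ and (3) give $0\le\phi_j\le2\min(1,K^2\tau\lambda)$. By Lemma 1 and (1),

$$\mathbb E\Delta(\phi_j(H)z)\le A\tau^{-\delta}+CK^2n^{-\delta}\le C\tau^{-\delta/2}.$$

In Lemma 5, the first and third terms of the bracket are at most $C\tau^{-\delta/2}$. For $u=0$, the middle term is at most $A\tau^{-\delta}$ by (1) and (3). For $u=u_j$, it is at most $\mathbb E\Delta(u_j)\le C\tau^{-\delta/2}+2\Psi$. Consequently

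$$\Psi\le CK^3\frac{D(\tau)}m\big(\tau^{-\delta/2}+\Psi\big).$$

Since $K^3D(\tau)/m\le CL^{55}n^{-\delta}$, the term in $\Psi$ can be absorbed on the left. ∎

For the analysis only, fix

$$p=280/\delta,\qquad \ell_0=1/(nL^2).$$

The next lemma builds sharp spectral cutoffs from the candidates. The Chebyshev recurrence lets these cutoffs reach eigenvalues below $1/n$, although the readout takes only $o(n)$ steps.

**Lemma 7.** *For each $\ell\in[\ell_0,L^{-p}]$ there are a grid value $\tau\in[L^p/4,1/\ell]$ and coefficients $|c_j|\le4K^2$ such that $s_\ell=\sum_{j<K}c_j\phi_j$ has the following properties on $[0,L]$:*

- *$-n^{-2}\le s_\ell(\lambda)\le1+n^{-2}$ and $|s_\ell(\lambda)|\le K^2n\lambda$;*
- *$s_\ell(\lambda)\ge1-n^{-2}$ for $\lambda\ge\ell$;*
- *$s_\ell(\lambda)\le n^{-2}$ for $\lambda\le\ell/(1+1/L)$.*

*Proof.* The grid values of $\tau$ are spaced by factors of two, from $m/L$ to below $1$. Choose the largest one with $\tau\ell\le1/2$. Then $\tau\ge\min(1/(4\ell),m/L)$. This gives $\tau\ge L^p/4$ and $\tau\ell\ge L^{-19}/2$.

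Write $\rho(\ell)=\cos\vartheta_0$ and $\rho(\ell/(1+1/L))=\cos\vartheta_1$, with $0<\vartheta_1<\vartheta_0<\pi/2$. On $[0,\ell]$,

$$-\rho'(\lambda)\ge\tfrac12\eta(m-1)(1-\tau\lambda)\ge\tau/8 .$$

Hence $\cos\vartheta_1-\cos\vartheta_0\ge\tau\ell/(16L)$. By (3), $\sin\vartheta_0\le\sqrt{\tau\ell}$. It follows that

$$\vartheta_0-\vartheta_1\ge\frac{\sqrt{\tau\ell}}{16L}\ge2L^{-11}.$$

Take the $2\pi$-periodic indicator of $|\vartheta|\le(\vartheta_0+\vartheta_1)/2$, and convolve it with a Gaussian of standard deviation $L^{-12}$. The result lies in $[0,1]$. It is within $2e^{-L^2/2}$ of one on $[0,\vartheta_1]$, and within the same distance of zero on $[\vartheta_0,\pi]$. Its $j$th cosine coefficient has magnitude at most $2\exp(-j^2L^{-24}/2)$. Truncating at $j=K=L^{13}$ therefore changes it by at most $2L^{12}e^{-L^2/2}=o(n^{-2})$.

The truncation is a polynomial $P_0(\cos\vartheta)$ of degree at most $K$. Set

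$$P=\frac{P_0-P_0(0)}{P_0(1)-P_0(0)} .$$

On $[-1,1]$ this differs from $P_0$ by $o(n^{-2})$. It satisfies $P(0)=0$, $P(1)=1$ and $|P|\le2$. Markov's polynomial inequality gives $|P'|\le2K^2$.

Thus $P(x)/x$ is a polynomial of degree less than $K$, bounded by $2K^2$ on $[-1,1]$. Its Chebyshev coefficients satisfy $|c_j|\le4K^2$ and $\sum_jc_j=P(1)=1$. So $\sum_jc_j\phi_j=1-P(\rho)$. Monotonicity of $\rho$ gives the cutoff properties, and $|1-P(\rho)|\le2K^2(1-\rho)\le K^2n\lambda$. ∎

Write $\sum'$ for a sum over the indices with $\lambda_k\le L^{-p}$. By (1), at most $CL^p$ eigenvalues are at least $L^{-p}/2$.

**Proposition 1.** *Let $f:[0,\infty)\to[0,1]$ be nondecreasing, and put $V(f)=\sup_{\ell>0}f(\ell)^2D(1/\ell)$. Then*

$$\mathbb E\Delta(\hat w)\le\Big(1+\frac CL\Big)\Big[{\sum_k}'\big(1-f(\lambda_k)\mathbf 1_{\lambda_k\ge\ell_0}\big)^2\theta_k^2+\frac{\kappa_n\sigma^2}n{\sum_k}'f\big((1+\tfrac3L)\lambda_k\big)^2\Big]+\frac{CV(f)}{Ln}+\frac{CL^p}n .$$

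*Proof.* We exhibit a good vector in the span of the candidates, and then show that least squares competes with it.

*Step 1: approximating the filter.* Let $\ell_i=\ell_0(1+1/L)^i$, and let $J\le CL^2$ be the last index with $\ell_J\le L^{-p}$. Define a probability vector $(\pi_0,\dots,\pi_J)$ by

$$\pi_0+\dots+\pi_i=f(\ell_{i+1})\qquad(i<J).$$

Put $F=\sum_i\pi_is_{\ell_i}$. By Lemma 7,

$$\sum_{i:\,\ell_i\le\lambda}\pi_i-n^{-2}\le F(\lambda)\le\sum_{i:\,\ell_i<(1+1/L)\lambda}\pi_i+n^{-2}.$$

Hence $|1-F(\lambda)|\le1-f(\lambda)\mathbf 1_{\lambda\ge\ell_0}+n^{-2}$ on the whole spectrum, and $|1-F(\lambda)|\le n^{-2}$ for $\lambda>L^{-p}$. For $\lambda<\ell_{J-1}$ we also obtain

$$|F(\lambda)|\le f\big((1+\tfrac3L)\lambda\big)+\min(n^{-2},K^2n\lambda).$$

The squares of the last term sum to at most $K^2\operatorname{Tr}(H)/n\le1$ over the spectrum. Since $\ell_{J-1}\ge L^{-p}/2$, the remaining eigenvalues contribute at most $CL^p$ to $\sum_kF(\lambda_k)^2$.

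Let $Q$ denote the square bracket in the proposition. Lemma 1 and the inequality $(x+y)^2\le(1+1/L)x^2+(1+L)y^2$ give

$$\mathbb E\Delta(F(H)z)\le(1+1/L)Q+CL^p/n.\tag{4}$$

*Step 2: the error of the candidates.* In the expansion of $F(H)z$, replace each $\phi_j(H)z$ by the corresponding candidate. Call the result $W$. It lies in the span of the candidates. Minkowski's inequality and Lemmas 6 and 7 give

$$\mathbb E\|W-F(H)z\|_H^2\le C(J+1)^2\,\frac{K^9L^{-p\delta/2}}m\,\max_i\pi_i^2D(1/\ell_i).$$

For $i<J$ we have $\pi_i\le f(\ell_{i+1})$ and $D(1/\ell_i)\le4D(1/\ell_{i+1})$. Also $D(1/\ell_J)\le CL^p$. So the maximum is at most $4V(f)+CL^p$. The powers of $L$ add up to $4+117-140+16=-3$, and therefore

$$\mathbb E\|W-F(H)z\|_H^2\le\frac{C\,(V(f)+L^p)}{L^3n}.\tag{5}$$

Combining (4) and (5) by the same elementary inequality gives the claimed bound for $W$.

*Step 3: selection.* Condition on the candidates. Let $M\le L^{14}$ be the dimension of their span, and let $w_\circ$ be the $H$-orthogonal projection of $w^\star$ onto it. The residual $y-x^\top w_\circ$ is Gaussian with variance $\sigma^2+\Delta(w_\circ)\le C$. It is independent of the predictions of all candidates.

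The inverse of a standard $M\times M$ Wishart matrix with $m'$ degrees of freedom has mean $I/(m'-M-1)$. Hence the conditional expectation of $\Delta(\hat w)$ is

$$\Delta(w_\circ)+\big(\sigma^2+\Delta(w_\circ)\big)\frac M{m'-M-1}\le\Delta(W)+\frac{CL^{44}}n .$$

Taking expectations completes the proof. ∎

If $f$ is also concave, then $f(c\lambda)\le cf(\lambda)$ for $c\ge1$, and $f(\lambda)\ge f(\ell)\min(1,\lambda/\ell)$. The second inequality gives

$$V(f)\le\sum_kf(\lambda_k)^2\le{\sum_k}'f(\lambda_k)^2+CL^p.\tag{6}$$

### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Fix a tuned estimator $w$ with budget $N$ and filter $f$. Take $h$ from Lemma 4, and apply Proposition 1 to the concave function $f^+(\lambda)=h((1+C/\Lambda)\lambda)$. Since $L/2\le\Lambda\le L$, Lemma 4 covers every $\lambda\le L^{-p}$. On this range we have three bounds.

- Since $f\le f^+\le1$, we have $(1-f^+)^2\le(1-f)^2$.
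- For $\lambda<\ell_0$ we have $f(\lambda)\le2N\Lambda\ell_0\le4/L$, so $1\le(1+C/L)(1-f(\lambda))^2$.
- By concavity, $f^+((1+3/L)\lambda)\le(1+C/L)h(\lambda)\le(1+C/L)f(\lambda)$.

Using (6) and $\sigma^2\ge1/A$ to absorb $V(f^+)$, we obtain

$$\mathbb E\Delta(\hat w)\le\Big(1+\frac CL\Big){\sum_k}'\Big((1-f(\lambda_k))^2\theta_k^2+\frac{\kappa_n\sigma^2}nf(\lambda_k)^2\Big)+\frac{CL^p}n .$$

Because $N\kappa_n/n\ge1$, Lemma 3 bounds the sum by $(N\kappa_n/n)\,\mathbb E\Delta(w)$. Take the infimum over $w$. ∎

*Proof of Theorem 1.* Readout $j$ costs

$$O\big(n_j/\log^2n_j\big)=O\big((n_{j+1}-n_j)/\log n_j\big)$$

samples and operations. Comparison with $\int dt/\log t$ shows that readouts $1,\dots,i+1$ together cost $O(n_i/\log n_i)$. If readout $i$ is the last one completed at time $N$, it follows that

$$n_i\le N\le\big(1+O(1/\log n_i)\big)\,n_i .$$

Lemma 2 verifies the hypotheses of Theorem 2 after enlarging $A$, and gives $\kappa_{n_i}\le1+Cn_i^{-\delta/2}$. Apply Theorem 2 with $n=n_i$. ∎

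### A.3 Proof of Corollary 1

Assumption 1 holds for small enough $\delta$, and $D(\tau)=O(\tau^{1/a})$ for all $\tau>0$. At budget $N$, Proposition 1 applies with $n\sim N$ and $\kappa_n\to1$. Removing the primes from its sums only weakens it.

*Part 1.* Put $\nu=\sigma^2/N$. Minimizing over each $f_k$ in Lemma 3 gives the lower bound

$$\sum_k\frac{\nu\theta_k^2}{\theta_k^2+\nu}=\nu\sum_k\frac1{1+\nu k^b}\sim\frac{\pi/b}{\sin(\pi/b)}\,\nu^{1-1/b}.\tag{7}$$

The minimizer is the nondecreasing filter $f(\lambda)=\lambda^{b/a}/(\lambda^{b/a}+\nu)$. Apply Proposition 1 to it.

We have $f(c\lambda)\le c^{b/a}f(\lambda)$ for $c\ge1$. Also

$$f(\ell)^2\le\min(1,\ell^{b/a}/\nu)^{1/b}\le\ell^{1/a}\nu^{-1/b},$$

so $V(f)=O(\nu^{-1/b})$. Truncation at $\ell_0$ adds at most

$$\sum_{\lambda_k<\ell_0}\theta_k^2=O\big((nL^2)^{-(b-1)/a}\big),$$

which is $o(\nu^{1-1/b})$ when $b\ge a$. The upper bound is therefore asymptotic to (7).

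*Part 2.* By Lemma 4, every tuned filter is at most $1/2$ for $\lambda\le1/(4N\ln N)$. Hence $\mathcal E(N)=\Omega((N\log N)^{-(b-1)/a})$. Proposition 1 with $f(\lambda)=\min(1,\lambda/\ell_0)$ gives

$$\mathbb E\Delta(\hat w_N)=O\Big((nL^2)^{-(b-1)/a}+\frac{(nL^2)^{1/a}+L^p}n\Big).$$

For $b<a$ the first term dominates, and it is $o(\mathcal E(N))$.

*Part 3.* Put $\alpha=1/a$ and $r=(b-1)/a$. Let $\Pi(\lambda)=\prod_i(1-\eta_i\lambda)$ have steps in $[0,1]$ that sum to $u$. For $\lambda<1$,

$$e^{-u\lambda/(1-\lambda)}\le\Pi(\lambda)\le e^{-u\lambda}.$$

Comparing sums with integrals gives, as $u\to\infty$ and uniformly over such products,

$$\sum_k\theta_k^2\Pi(\lambda_k)^2\sim\alpha\Gamma(r)(2u)^{-r},\qquad\sum_k\lambda_k^2\Pi(\lambda_k)^2\sim\alpha\Gamma(2-\alpha)(2u)^{\alpha-2}.\tag{8}$$

Suppose the claim fails along a subsequence of horizons. Along it $\mathcal E_{\rm last}(N)\to0$, because $\mathbb E\Delta(\hat w_N)\to0$ by the bounds above. An optimal schedule exists by compactness. Its total step size $S\le N$ must then tend to infinity.

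For this schedule, Lemma 3 applies with $\varphi_{t,k}=\eta_t\lambda_k\Pi_t(\lambda_k)$, where $\Pi_t(\lambda)=\prod_{i>t}(1-\eta_i\lambda)$. Its bias term is asymptotic to $B_N:=\alpha\Gamma(r)(2S)^{-r}$. By Cauchy–Schwarz and (8), its variance term is at least

$$\frac{\sigma^2}N\Big(\sum_t\eta_t\Big[\sum_k\lambda_k^2\Pi_t(\lambda_k)^2\Big]^{1/2}\Big)^2\ge(1-o(1))\,\frac{\sigma^2\alpha\Gamma(2-\alpha)}N\Big(\int_0^S(2u)^{\alpha/2-1}du\Big)^2 .$$

To obtain the inequality, keep the steps with $\sum_{i>t}\eta_i\ge\sqrt S$ and use that the integrand is decreasing. The right side equals $(1-o(1))V_N$, where

$$V_N:=\frac{\sigma^2\,\Gamma(2-\alpha)(2S)^\alpha}{\alpha N}.$$

Now apply Proposition 1 at budget $\lceil cN\rceil$ with $f(\lambda)=1-e^{-(1+\varepsilon)S\lambda}$. This filter is concave and has $f(\ell_0)\to0$. Moreover,

$$\sum_k(1-e^{-u\lambda_k})^2\sim\Gamma(1-\alpha)(2-2^\alpha)u^\alpha=c_a\,\frac{\Gamma(2-\alpha)(2u)^\alpha}\alpha .$$

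Therefore

$$\mathbb E\Delta(\hat w_{\lceil cN\rceil})\le(1+o(1))\Big((1+\varepsilon)^{-r}B_N+(1+\varepsilon)^\alpha\frac{c_a}c\,V_N\Big)+O(L^p/N).$$

For small fixed $\varepsilon>0$, both coefficients are less than one. The remainder is $o(\mathcal E_{\rm last}(N))$ by (7). Since $\mathcal E_{\rm last}(N)\ge(1-o(1))(B_N+V_N)$, this contradicts the assumed failure.

Finally, put $x=1-\alpha\in(0,1)$. Then

$$c_a=\frac{(1-x)(2^x-1)}x\le(1-x)\,2^x\ln2<\ln2 .\qquad∎$$

### A.4 Proof of Theorem 3

An SGD step is affine in the weights. The output is therefore a convex combination of endpoints of *paths*, where a path is a prefix of the main run followed by a prefix of the cooldown. Regard the weights of this combination as the law of a random path $P$, and let $S_P$ be its total step size. In Lemma 3,

$$\varphi_{t,k}=\mathbb E_P\Big[\mathbf 1_{t\in P}\,\eta_t\lambda_k\prod_{i\in P,\,i>t}(1-\eta_i\lambda_k)\Big],\qquad f_k=1-\mathbb E_P\prod_{i\in P}(1-\eta_i\lambda_k).$$

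In particular, $f_k$ is nonincreasing in $k$.

Put $k_N=N^{1/b}$, $\tau_N=N^{a/b}$ and $S_t=\sum_{i\le t}\eta_i$ for steps of the main run. Suppose the risk is at most $C_0k_N/N$ for all large $N$. We first derive two consequences.

- For a small enough constant $c_1$, we have $f_k\ge3/4$ whenever $k\le c_1k_N$. Otherwise the bias term would be at least $\frac1{16}\sum_{k>c_1k_N}k^{-b}>C_0k_N/N$.
- For a large enough constant $C_1$, we have $\mathbb P(S_P>C_1\tau_N)\le1/4$. Otherwise $f_k\ge\frac14(1-e^{-1})$ for all $k\le C_1^{1/a}k_N$. With at most $2N$ samples, the variance term would then exceed $C_0k_N/N$.

Set $c_2=(c_1/2)^a/4$, and take $k\in[c_1k_N/2,\,c_1k_N]$. The main-run steps with $S_t\le c_2\tau_N$ contribute at most $\lambda_kc_2\tau_N\le1/4$ to $f_k=\sum_t\varphi_{t,k}$. Those with $S_t>C_1\tau_N$ occur only on paths with $S_P>C_1\tau_N$, so they also contribute at most $1/4$.

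The remaining steps therefore contribute at least $1/4$. There are $M_N+o(N)$ of them, where

$$M_N=\#\{t\le N:\ c_2\tau_N<S_t\le C_1\tau_N\}.$$

Apply Cauchy–Schwarz over these steps, and sum over the chosen values of $k$ in Lemma 3. This gives

$$\frac{C_0k_N}N\ge\frac{c_1k_N}3\cdot\frac{\sigma^2}{16\,(M_N+o(N))}.$$

Hence $M_N\ge c_3N$ for a constant $c_3>0$. It follows that $S_N>c_2N^{a/b}$ and $S_{\lfloor c_3N\rfloor}\le C_1N^{a/b}$ for all large $N$. Thus $S_N=\Theta(N^{a/b})$. ∎
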